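# On block shrinkage wavelet estimators with censored data: minimax rates on the whole support under a tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a density from randomly right-censored data on its whole support, with no truncation before the end of follow-up. The density lies in a ball of the Besov space $B^s_{p,q}$, where $s>1/p$ and $1\le p,q\le\infty$. The censoring is independent, its distribution is unknown, and $1-F\le K(1-H)^\theta$ for some $0<\theta\le1$. Here $F$ and $H$ are the distribution functions of the survival time and of the observed time. For densities supported in a fixed interval, and balls of sufficiently large radius, we show that the minimax mean integrated squared error is of order $n^{-\gamma}(\log n)^\zeta$, where
$$\gamma=\min\Big\{\frac{2s}{2s+1},\ \frac{2s\theta}{s+\theta},\ \theta\Big(2-\frac1{s+1-1/p}\Big)\Big\}.$$
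The exponent $\zeta$ is zero except at one or two critical values of $\theta$, where we determine it. We also obtain the exact rates when the support is unrestricted. All these rates are attained by one block shrinkage estimator, which uses wavelets of regularity greater than $s$ and involves no unknown constant.

*MSC:* primary 62G07; secondary 62G20, 62N01

*Keywords:* Adaptive estimation; Besov spaces; Block shrinkage; Censored data; Density estimation; Endpoint effect; Kaplan–Meier integral; Minimax estimation

## 1. Introduction

In survival studies and reliability experiments, the right tail of the lifetime distribution is the part about which the data say least. Subjects withdraw, the study comes to an end, and the last failures are recorded among very few individuals at risk. The theory of density estimation usually avoids this region by measuring the error only up to a fixed time. We ask how accurately the density can be estimated when the tail is included.

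Let $X_1,\dots,X_n$ be i.i.d. lifetimes with distribution function $F$ and density $f$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times in $(-\infty,\infty]$, independent of the lifetimes, with distribution function $G$. The data are $Z_m=X_m\wedge Y_m$ and $\delta_m=I(X_m\le Y_m)$, $m=1,\dots,n$. Denote by $H$ the distribution function of $Z_1$ and by $\tau_H$ the right end of its support. We write $\bar F=1-F$, and likewise $\bar G$ and $\bar H$, so that $\bar H=\bar F\bar G$. The distribution $G$ may have atoms.

For complete data, the mean integrated squared error (MISE) over Besov balls is well understood. Donoho et al. [12] obtain the rate $n^{-2s/(2s+1)}$ up to a logarithm by adaptive thresholding. Block thresholding, studied by Hall et al. [16] and Cai [9], removes the logarithm for $p\ge2$. Model selection [6] and aggregation [11] remove it for $p<2$ as well. If the support is unbounded and $p>2$, the exponent becomes $s/(s+1-1/p)$; see Juditsky and Lambert-Lacroix [18] and Reynaud-Bouret et al. [22].

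For censored data, wavelet estimators are considered by Antoniadis et al. [4] and Li [20], and model selection by Brunel and Comte [8] and Akakpo and Durot [1]. Efromovich [13] shows that censoring changes the sharp constant of the MISE, in a setting where the rate is unchanged. The work closest to ours is Li [21]. For compactly supported densities in $B^s_{p,q}$ with $s>1/p$, and a fixed $T<\tau_H$, Theorem 3.1 of [21] bounds the MISE up to time $T$ of a block thresholding estimator. The bound is $Cn^{-2s/(2s+1)}$ for $p\ge2$, and it carries an extra factor $(\log n)^{(2-p)/(p(2s+1))}$ for $1\le p<2$. The threshold depends on a bound for $f$ and on the unknown numbers $H(T)$ and $G(T)$, and it diverges as $\bar H(T)\to0$.

These results concern situations in which censoring leaves the power of $n$ unchanged. Slower rates are known for the Kaplan–Meier estimator of $F$ on the whole line under heavy censoring [10], and for regression with a vanishing design density [5]. We know of no published determination of the minimax rate over Besov balls for a censored density on its whole support.

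The purpose of this paper is to determine that rate under the condition $\bar F\le K\bar H^\theta$, $0<\theta\le1$, for $s>1/p$ and $1\le p,q\le\infty$. We construct an estimator which requires no knowledge of these parameters or of $G$, apart from wavelets of regularity greater than $s$. We bound its MISE on the whole line and prove a matching lower bound for balls of sufficiently large radius. On the classes of [21] there are up to three polynomial regimes. At the transitions a power of $\log n$ appears, which can depend on $q$, and the estimator attains that power too. The setting of Theorem 3.1 of [21] corresponds to $\theta=1$, and there our bound has no logarithm for any $p\ge1$.

Section 2 introduces the function classes and the estimator. Section 3 states the main results, and Section 4 gives examples. The proofs are in Section 5, except for an inequality for Kaplan–Meier integrals, which is proved in the Appendix.

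## 2. Block shrinkage wavelet estimators

Let $\phi$ and $\psi$ be compactly supported orthonormal father and mother wavelets. We assume that they are *$r$-regular*: both have $r$ continuous derivatives, and $\psi$ has $r$ vanishing moments. Put
$$\psi_{-1,j}(x)=\phi(x-j),\qquad \psi_{ij}(x)=2^{i/2}\psi(2^ix-j),\quad i\ge0,\ j\in\mathbb Z .$$
These functions form an orthonormal basis of $L^2(\mathbb R)$. If $J_{ij}$ is the smallest closed interval containing the support of $\psi_{ij}$, then
$$|J_{ij}|\le C2^{-i},\qquad \sum_jI(x\in J_{ij})\le C,\qquad \|\psi_{ij}\|_\infty\le C2^{i/2}.\tag{2.1}$$

Throughout, $1\le p,q\le\infty$ and $1/p<s<r$, and we set
$$d=s+1-1/p>1 .$$
We use the sequence form of the Besov norm,
$$\|f\|_{B^s_{p,q}}=\|(M_i)_{i\ge-1}\|_q,\qquad M_i=2^{i(d-1/2)}\big\|(\langle f,\psi_{ij}\rangle)_j\big\|_p .\tag{2.2}$$
It is equivalent to
$$\|f\|_p+\Big\|\Big(2^{ls}\sup_{|y|\le2^{-l}}\|\Delta_y^rf\|_p\Big)_{l\ge0}\Big\|_q,\tag{2.3}$$
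where $\Delta^r_y$ is the difference operator of order $r$; see [17, Chapter 9]. Since $s>1/p$, the wavelet series converges uniformly, and we take $f$ continuous.

For $0<L\le\infty$, let $F^s_{p,q}(M,L)$ be the set of densities which vanish outside $[-L,L]$ and satisfy $\|f\|_{B^s_{p,q}}\le M$. For $L<\infty$ this is the class of [21]. For $L=\infty$ the support is unrestricted.

Some relation between $F$ and $G$ is needed, because $f$ is not identifiable beyond the support of $G$. For $0<\theta\le1$, $K\ge1$ and $-\infty<T\le\infty$, let $\mathcal C_T$ be the set of pairs $(f,G)$ such that $f\in F^s_{p,q}(M,L)$ and
$$\bar F(t)\le K\bar H(t)^\theta\qquad\text{for all }t<T.\tag{2.4}$$
Smaller values of $\theta$ allow heavier censoring. Our main interest is in $T=\infty$.

For a censored sample, let $R(t)=\#\{m:Z_m\ge t\}$. The Kaplan–Meier estimator is $\hat F=1-\hat S$, where
$$\hat S(t)=\prod_{m:\,Z_m\le t,\ \delta_m=1}\Big(1-\frac1{R(Z_m)}\Big).$$
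The measure $d\hat F$ is carried by the uncensored observations, and its total mass may be less than one.

Let $n\ge32$. Take four disjoint subsamples, numbered $0,1,2,3$, each of size $\nu=\lfloor n/4\rfloor$. Denote by $\hat F^{(l)}$ the Kaplan–Meier estimator from subsample $l$. The estimator is built in three steps.

*Zones.* Let $k_n=\lfloor\log_2\nu\rfloor$. For $3\le k\le k_n$, let $t_k$ be the $2^k$-th largest $Z$-value in subsample 0, and put $t_{k_n+1}=-\infty$. The zones are the open intervals $A_k=(t_{k+1},t_k)$, $3\le k\le k_n$. Empty zones are ignored.

*Blocks.* For an interval $A=(u,v)$, define the empirical coefficients
$$\hat\beta^{(l)}_{ij}=\int_A\psi_{ij}\,d\hat F^{(l)},\qquad l=1,2,3 .$$
We distinguish the following indices $(i,j)$.

- An index is *interior* if $J_{ij}\subset A$.
- It is a *boundary* index if $J_{ij}$ meets $A$ but is not contained in it. By (2.1), each level has at most $C$ of these.
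- It is *active* if $A\cap J_{ij}$ contains at least two uncensored observations of subsample 1. Almost surely only finitely many indices are active.

At each level, the active boundary indices form one block. The active interior indices are ranked by decreasing $|\hat\beta^{(1)}_{ij}|$, ties being broken by $j$. They are then divided into the blocks of ranks $\{1\}$, $\{2,3\}$, $\{4,\dots,7\}$, and so on. Let $\mathcal B_i$ be the collection of nonempty blocks at level $i$.

*Shrinkage.* With the convention $0/0=0$, put
$$\hat f_A=\sum_{i\ge-1}\sum_{B\in\mathcal B_i}\hat c_{B}\sum_{j\in B}\hat\beta^{(2)}_{ij}\psi_{ij},\qquad \hat c_B=\frac{\sum_{j\in B}\hat\beta^{(2)}_{ij}\hat\beta^{(3)}_{ij}}{\sum_{j\in B}(\hat\beta^{(2)}_{ij})^2}.\tag{2.5}$$
The block shrinkage estimator is
$$\hat f(x)=\sum_{k=3}^{k_n}\hat f_{A_k}(x)\,I(x\in A_k).\tag{2.6}$$

**Remark 2.1.** The factor $\hat c_B$ replaces the keep-or-kill rule of [16,21]. It is the linear aggregation weight of Rigollet and Tsybakov [23], applied to the blocks and computed from a Kaplan–Meier integral. The idea of retaining a number of the largest coefficients at each level is taken from Birgé and Massart [7].

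**Remark 2.2.** The zones and the rule for active indices deal with the tail. The number at risk falls by about one half within a zone, so the effect of censoring is roughly constant there. The requirement of two observations selects the finest level separately in each zone. As a result, the cost of adaptation in a zone is logarithmic in the number at risk there, rather than in $n$.

## 3. Main results

Put
$$\alpha_0=\frac{2s}{2s+1},\qquad \alpha=\min\Big\{\alpha_0,\frac sd\Big\},\qquad \kappa=2-\frac1d .$$
Thus $\alpha=\alpha_0$ for $p\le2$, $\alpha=s/d$ for $p\ge2$, and $\alpha<1<\kappa<2$. The ratio $\alpha/\kappa$ is greater than, equal to, or less than $1/2$ according as $p<2$, $p=2$, or $p>2$. Define
$$\gamma=\begin{cases}\min\Big\{\alpha_0,\ \dfrac{2s\theta}{s+\theta},\ \theta\kappa\Big\},&L<\infty,\\[2mm] \min\{\alpha,\ \theta\kappa\},&L=\infty,\end{cases}$$
and
$$\zeta=\begin{cases}1-\dfrac1{dq},&\text{if }\theta=\alpha/\kappa\text{ and }p\ne2,\\[1mm] \alpha_0,&\text{if }\theta=1/2,\text{ and either }p=2\text{, or }p>2\text{ and }L<\infty,\\ 0,&\text{otherwise.}\end{cases}$$
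Finally, let
$$n_*=nK^{-1/\theta},\qquad \rho(x)=x^{-\gamma}(1+\log x)^\zeta .$$

**Theorem 3.1.** *Let $\hat f$ be the estimator (2.6), built from $r$-regular wavelets. Let $1\le p,q\le\infty$, $1/p<s<r$, $0<M<\infty$, $0<L\le\infty$ and $0<\theta\le1$. There is a constant $C$, depending only on these parameters and the wavelets, such that for all $n\ge32$, $1\le K\le n^\theta$ and $-\infty<T\le\infty$,*
$$\sup_{(f,G)\in\mathcal C_T}E\int_{-\infty}^T(\hat f-f)^2\le C\rho(n_*).$$

**Theorem 3.2.** *Let $s,p,q,L,\theta$ be as in Theorem 3.1. There are constants $M^*$ and $c>0$, depending only on these parameters and the wavelets, with the following property. For all $M\ge M^*$, $n\ge1$ and $1\le K\le n^\theta$, there is a censoring distribution $G$ such that*
$$\inf_{\tilde f}\ \sup_{f:\,(f,G)\in\mathcal C_\infty}E\int_{\mathbb R}(\tilde f-f)^2\ge c\rho(n_*).$$
*The infimum is over all estimators, including those which use $G$.*

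For $M\ge M^*$, the minimax risk over $\mathcal C_\infty$ is therefore of exact order $\rho(n_*)$. Not knowing $s,p,q,M,L,\theta,K$ and $G$ costs only a constant factor.

Condition (2.4) always holds with $\theta=1$ and $K=1/\bar G(T-)$, provided $\bar G(T-)>0$. This gives the following special case.

**Corollary 3.1.** *Let $s,p,q,M$ be as in Theorem 3.1, and let $L<\infty$. For all $n\ge32$, and all $G$ and $T$ with $n\bar G(T-)\ge1$,*
$$\sup_{f\in F^s_{p,q}(M,L)}E\int_{-\infty}^T(\hat f-f)^2\le C\,[n\bar G(T-)]^{-2s/(2s+1)},$$
*where $C$ does not depend on $n$, $G$ or $T$.*

**Remark 3.1.** The corollary gives the rate of [21, Theorem 3.1] for $p\ge2$ and removes its logarithmic factor for $1\le p<2$. The estimator does not depend on $T$, and the bound does not involve $\bar F(T)$. We do not treat the classes of discontinuous densities in Theorem 3.2 of [21].

**Remark 3.2.** For $L<\infty$, each of the three exponents has its own source.

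- The exponent $\alpha_0$ comes from the bulk of the distribution.
- The exponent $\theta\kappa$ comes from a narrow peak of mass $n^{-\theta}$, placed so late that about one failure is observed in it.
- The exponent $2s\theta/(s+\theta)$ comes from a low, oscillating tail, with about one observed failure per oscillation. It is strictly the smallest when $p>2$ and $\alpha/\kappa<\theta<1/2$.

The rate $n^{-2s/(2s+1)}$ thus holds on the whole support if and only if $\theta>\max\{1/2,\alpha_0/\kappa\}$, for $L<\infty$, fixed $K$ and $M\ge M^*$. For $L=\infty$, the exponent $\alpha$ is the complete-data exponent of [18,22].

## 4. Examples

We illustrate the theorems analytically; no simulation study is reported.

**Example 4.1.** In the model of Koziol and Green [19], $\bar G=\bar F^{\,b}$ for some $b>0$. Then (2.4) holds with equality for $K=1$ and $\theta=1/(1+b)$, which is the probability that an observation is uncensored. Condition (2.4) therefore says that, up to a constant, the censoring is no heavier than in such a model. It does not assume proportional hazards. Table 1 shows how the rate changes with $\theta$.

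**Table 1.** The pair $(\gamma,\zeta)$ for $s=2$, $q=\infty$ and $L<\infty$.

| $\theta$ | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $1$ | $(4/5,\,0)$ | $(4/5,\,0)$ | $(4/5,\,0)$ |
| $8/15$ | $(4/5,\,1)$ | $(4/5,\,0)$ | $(4/5,\,0)$ |
| $1/2$ | $(3/4,\,0)$ | $(4/5,\,4/5)$ | $(4/5,\,4/5)$ |
| $4/9$ | $(2/3,\,0)$ | $(32/45,\,0)$ | $(8/11,\,0)$ |
| $2/5$ | $(3/5,\,0)$ | $(16/25,\,0)$ | $(2/3,\,1)$ |
| $1/5$ | $(3/10,\,0)$ | $(8/25,\,0)$ | $(1/3,\,0)$ |

**Example 4.2.** Suppose that $\int\bar G^{-a}dF\le K_0$ for some $a>0$. Conditions of this type govern the rate of the Kaplan–Meier estimator on the whole line [10]. Then $\bar F\le K_0\bar G^a$, so (2.4) holds with $\theta=a/(1+a)$ and $K=K_0^{1/(1+a)}$.

The classical condition is $a=1$; see Gill [15]. Under it, for $p<2$, Theorem 3.1 gives the rate $n^{-1+1/(2d)}$, which is polynomially slower than $n^{-2s/(2s+1)}$. This rate cannot be improved when $K_0\ge3/2$ and $M\ge M^*$. Indeed, for $K=1$ and $\theta=1/2$, the pairs in choice (c) of the proof of Theorem 3.2 satisfy $\int dF/\bar G\le3/2$. So the usual condition for root-$n$ estimation of $F$ does not secure the usual rate for a spatially inhomogeneous density.

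## 5. Proofs

The proof in [21] approximates Kaplan–Meier integrals by i.i.d. averages, following Stute [24], with constants that deteriorate near $\tau_H$. We use instead a second moment inequality which holds for every sample size (Lemma 5.1). It leads to an oracle inequality on a fixed interval (Lemma 5.2). Lemmas 5.3 and 5.4 express that bound through the mass remaining in the tail. We then sum over the zones.

Below, $C$ and $c$ are positive constants whose values may change. They never depend on $n,K,T,f,G$, on the interval, or on the auxiliary numbers $a,\mu,m$.

**Lemma 5.1.** *Let $\hat F$ be the Kaplan–Meier estimator from $\nu$ observations, where $F$ is continuous and $G$ is arbitrary. Let $\varphi$ be bounded, measurable and zero on $[v,\infty)$, where $\bar G(v-)>0$. Then*
$$E\Big(\int\varphi\,d\hat F-\int\varphi\,dF\Big)^2\le\frac{6}{(\nu+1)\bar G(v-)}\int\varphi^2dF .$$

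The proof is in the Appendix.

Consider a nonrandom interval $A=(u,v)$ with $-\infty\le u<v<\infty$ and $\bar H(v-)>0$. Put
$$\nu_A=\nu\bar G(v-),\qquad h=\sup_Af,\qquad \sigma^2=\frac h{\nu_A},\qquad V_i=\frac{2^i\bar F(u)}{\nu_A},\qquad \bar m=\nu\bar H(u).$$
Let $\beta_{ij}=\int_A\psi_{ij}f$. Let $\beta_i$ be the vector of the $\beta_{ij}$ over the *interior* indices at level $i$; for these, $\beta_{ij}=\langle f,\psi_{ij}\rangle$. Define
$$Q_i=\min\Big\{V_i,\ \|\beta_i\|_2^2,\ V_i^{1-z}\big(\sigma^{2-p}\|\beta_i\|_p^p\big)^{z}\Big\},\qquad z=\frac2{4-p},$$
where the third entry is present only if $p<2$.

**Lemma 5.2.** *If $f$ is bounded, then*
$$E\|\hat f_A-fI_A\|_2^2\le C\sum_{i\ge-1}Q_i+C\sigma^2\log^2(2+\bar m).$$

**Proof.** We may assume that $h>0$, since otherwise $\hat f_A=fI_A=0$. Write
$$g=fI_A,\qquad P_{ij}=\int_{A\cap J_{ij}}f,\qquad \sigma_{ij}^2=\frac{2^iP_{ij}}{\nu_A},\qquad x_i=\frac{2^i\bar F(u)}h=\frac{V_i}{\sigma^2}.$$
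By Lemma 5.1 and (2.1),
$$E(\hat\beta^{(l)}_{ij}-\beta_{ij})^2\le C\sigma_{ij}^2,\qquad \sigma_{ij}^2\le C\sigma^2,\qquad \sum_j\sigma_{ij}^2\le CV_i .\tag{5.1}$$

The number of uncensored observations of subsample 1 in $A\cap J_{ij}$ is binomial. Its mean lies between $\nu_AP_{ij}$ and $\nu\bar G(u)P_{ij}$. By Chebyshev's inequality, a binomial variable with mean $y>0$ is at most 1 with probability at most $4/y$. Since $\beta_{ij}^2\le C2^iP_{ij}^2$, it follows that
$$\beta_{ij}^2\,P\{(i,j)\text{ is not active}\}\le C\sigma_{ij}^2 .\tag{5.2}$$
The same binomial variable is at least 2 with probability at most $y^2$. Hence the number $a_i$ of active indices at level $i$ satisfies
$$Ea_i\le(\nu\bar G(u))^2\sum_jP_{ij}^2\le C(\nu\bar G(u))^2h2^{-i}\bar F(u)=C\bar m^2/x_i .\tag{5.3}$$

*The shrinkage step.* For each block $B$, let $e_B$ be the function $\sum_{j\in B}\hat\beta^{(2)}_{ij}\psi_{ij}$ normalized in $L^2$. We omit the blocks for which this function is zero. The $e_B$ are orthonormal, and $\hat f_A=\sum_B(\int_Ae_B\,d\hat F^{(3)})e_B$. If $\Pi$ is the orthogonal projection onto their span, then
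$$\|\hat f_A-g\|_2^2=\|g-\Pi g\|_2^2+\sum_B\Big(\int_Ae_B\,d(\hat F^{(3)}-F)\Big)^2 .\tag{5.4}$$

For $B\in\mathcal B_i$ we have $\|e_B\|_\infty^2\le C2^i$, so $\int_Ae_B^2f\le Ch\min(1,x_i)$. Also $\#\mathcal B_i\le3\log_2(1+a_i)$. Apply Lemma 5.1 conditionally on subsamples 1 and 2, and then Jensen's inequality with (5.3). The expectation of the last sum in (5.4) is at most
$$C\sigma^2\sum_i\min(1,x_i)\log(1+C\bar m^2/x_i)\le C\sigma^2\log^2(2+\bar m).$$
For the last inequality, note that $x_{i+1}=2x_i$. The ranges $x_i\le1$, $1<x_i\le1+\bar m^2$ and $x_i>1+\bar m^2$ contribute at most $C\log(2+\bar m)$, $C\log^2(2+\bar m)$ and $C$ to the sum.

*The projection error.* Let $S_i$ be any union of blocks at level $i$, chosen as a function of subsample 1 and of $(f,G)$. The function $\sum_i\sum_{j\in S_i}\hat\beta^{(2)}_{ij}\psi_{ij}$ lies in the range of $\Pi$. By independence and (5.1),
$$E\|g-\Pi g\|_2^2\le C\sum_iE\Big(\sum_{j\in S_i}\sigma_{ij}^2+\sum_{j\notin S_i}\beta_{ij}^2\Big).\tag{5.5}$$
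We choose the boundary part and the interior part of $S_i$ separately.

By (5.1) and (5.2), keeping the boundary block costs at most $C\sigma^2\min(1,x_i)$. Discarding it costs at most $Ch^22^{-i}\le C\sigma^2\bar m/x_i$. With the better choice at each level, the boundary indices contribute at most $C\sigma^2\log(2+\bar m)$ to (5.5).

For the interior indices, keeping all blocks costs at most $CV_i$, again by (5.1) and (5.2). Discarding all of them costs $\|\beta_i\|_2^2$. It remains to obtain the third entry of $Q_i$ when $p<2$. We may assume $0<\sigma^{2-p}\|\beta_i\|_p^p<V_i$, since otherwise one of the first two entries is the minimum.

Let $\lambda\ge\sigma$. The active interior indices with $|\hat\beta^{(1)}_{ij}|>\lambda$ form an initial segment of the ranking. Keep the blocks which meet this segment; together they contain at most twice as many indices. An index in the segment has $|\beta_{ij}|>\lambda/2$ or $|\hat\beta_{ij}^{(1)}-\beta_{ij}|>\lambda/2$. So the expected number of indices kept is at most
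$$C\big(\lambda^{-p}\|\beta_i\|_p^p+\lambda^{-2}V_i\big),$$
and each of them costs at most $C\sigma^2$.

The discarded indices with $|\beta_{ij}|\le2\lambda$ cost at most $(2\lambda)^{2-p}\|\beta_i\|_p^p$. An index with $|\beta_{ij}|>2\lambda$ is discarded only if it is inactive or $|\hat\beta^{(1)}_{ij}-\beta_{ij}|\ge|\beta_{ij}|/2$. By (5.1) and (5.2), its expected cost is at most $C\sigma^2$, and there are at most $\lambda^{-p}\|\beta_i\|_p^p$ such indices. Since $\sigma\le\lambda$, the total is at most
$$C\big(\lambda^{2-p}\|\beta_i\|_p^p+\sigma^2\lambda^{-2}V_i\big).$$
The choice $\lambda^{4-p}=\sigma^2V_i/\|\beta_i\|_p^p$ satisfies $\lambda\ge\sigma$ and gives the third entry of $Q_i$. $\square$

To obtain the dependence on $q$, we need to know how much of the Besov norm is located near a given scale. Fix $0<\eta<\min\{d-1,\ r-d+1,\ 1/2\}$. For $a,x>0$, with $M_i$ as in (2.2), put
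$$\Omega_a(x)=1+\frac1a\sum_{i\ge-1}M_i\min\{2^ix,(2^ix)^{-1}\}^\eta .$$
For $f\in F^s_{p,q}(M,L)$ we have
$$\Omega_1(x)\le C,\qquad \Omega_a(xy)\le y^\eta\,\Omega_a(x)\quad(y\ge1).\tag{5.6}$$

**Lemma 5.3.** *Let $f\in F^s_{p,q}(M,L)$. Let $a,\mu>0$ with $\mu\ge\bar F(u)$, and put $w=(\mu/a)^{1/d}$. Then*
$$\sup_{x>u}f(x)\le C\,\Omega_a(w)\,\mu/w .$$
*In particular, $\sup_{x>u}f(x)\le C\mu^{\kappa-1}$.*

**Proof.** The level $i$ part of the wavelet series of $f$ is bounded by $CM_i2^{-i(d-1)}$, and its $r$-th derivative by $CM_i2^{i(r-d+1)}$. Hence, for $0<y\le w$,
$$\|\Delta_y^rf\|_\infty\le C\sum_iM_i2^{-i(d-1)}\min(1,2^iw)^r\le Caw^{d-1}\Omega_a(w)=C\,\Omega_a(w)\mu/w .$$
Moreover,
$$f(x)\le|\Delta^r_yf(x)|+2^r\sum_{l=1}^rf(x+ly).$$
Average this inequality over $y\in(0,w)$. For $x>u$, the average of each $f(x+ly)$ is at most $\mu/w$. This proves the first assertion, and $a=1$ gives the second. $\square$

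**Lemma 5.4.** *Let $f,a,\mu,w$ be as in Lemma 5.3. Let $0<m\le\nu\bar H(v-)$ and $b=wm^{\alpha-1}$. Then*
$$\sum_iQ_i\le Ca^{1/d}\mu^\kappa m^{-\alpha}\,[\Omega_a(w)+\Omega_a(b)].$$

**Proof.** Write $\Omega=\Omega_a(w)+\Omega_a(b)\ge1$ and $y_i=2^ib$. Since $\nu_A\mu\ge\nu\bar H(v-)\ge m$, Lemma 5.3 gives
$$V_i\le\bar V_i:=\frac{2^i\mu^2}m=\frac{\mu^2y_i}{mb},\qquad \sigma^2\le\frac{C\Omega\mu^2}{mw}.\tag{5.7}$$
For $y_i\ge1$, the definition of $\Omega_a(b)$ gives $M_i\le a\Omega y_i^\eta=\Omega\mu w^{-d}y_i^\eta$. We claim that there is a fixed $t>1$ such that
$$Q_i\le C\bar V_i(\Omega/y_i)^t\qquad\text{whenever }y_i\ge\Omega .\tag{5.8}$$

First let $1\le p<2$. Then $2^iw=y_im^{1/(2s+1)}$ and
$$\|\beta_i\|_p\le\Omega y_i^\eta\mu w^{-1/2}(2^iw)^{-(d-1/2)}.$$
Using (5.7) and the identity $p(d-1/2)+1=p(s+1/2)$, we get
$$\frac{\sigma^{2-p}\|\beta_i\|_p^p}{\bar V_i}\le C\Omega^{1+p/2}y_i^{p\eta}m^{p/2}(2^iw)^{-p(s+1/2)}=C\Omega^{1+p/2}y_i^{-p(s+1/2-\eta)} .$$
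Since $\eta<s-1/p$, we have $p(s+1/2-\eta)>1+p/2$. Thus (5.8) holds with
$$t=zp(s+1/2-\eta)>\frac{2+p}{4-p}\ge1 .$$

Now let $p\ge2$, and let $p'\in[1,2]$ be the conjugate exponent. By (2.1), $\|\beta_i\|_1\le C2^{i/2}\mu$. Also $(2^iw)^d=y_i^dm^{1/p'}$, because $d(1-\alpha)=1/p'$. Hölder's inequality gives
$$\|\beta_i\|_2^2\le\|\beta_i\|_1^{2-p'}\|\beta_i\|_p^{p'}\le C2^i\mu^2\Big(\frac{M_i2^{-id}}\mu\Big)^{p'}\le C\bar V_i\big(\Omega y_i^{\eta-d}\big)^{p'} .$$
As $d-\eta>1$, (5.8) holds with $t=p'(d-\eta)$.

Summing $\bar V_i$ over $y_i<\Omega$, and (5.8) over $y_i\ge\Omega$, we obtain
$$\sum_iQ_i\le C\Omega\,\frac{\mu^2}{mb}=C\Omega\, a^{1/d}\mu^\kappa m^{-\alpha}.\qquad\square$$

We can now prove the two theorems.

**Proof of Theorem 3.1.** We first control the random zones. Represent the $Z$-values of subsample 0 as $\inf\{t:\bar H(t)\le U_m\}$, with independent uniform variables $U_1,\dots,U_\nu$. Let $U_{(l)}$ be the $l$-th smallest of these. Put $\xi_k=\nu U_{(2^k)}$ for $k\le k_n$, and $\xi_{k_n+1}=\nu$. Whether or not $H$ has atoms,
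$$\nu\bar H(t_k)\le\xi_k\le\nu\bar H(t_k-),\quad 3\le k\le k_n,\qquad\text{and}\qquad \nu\bar H(t_{k_n+1})=\xi_{k_n+1}.$$
The moments of the beta distribution give $E\xi_k^4\le(2^k+3)^4$ and $E\xi_k^{-4}\le(2^k-4)^{-4}$ for $3\le k\le k_n$. Also $\nu<2^{k_n+1}$. Therefore
$$\Xi_k:=\max\{1,\ 5\xi_{k+1}/2^k,\ 2^k/\xi_k\}\qquad\text{satisfies}\qquad E\,\Xi_k^4\le C .$$

Call $A_k$ *relevant* if it is nonempty and $t_{k+1}<T$. Put
$$\mu_k=\min(1,2^k/n_*)^\theta .$$
Since $n\le5\nu$, condition (2.4) shows that a relevant zone satisfies
$$\bar F(t_{k+1})\le\min\{1,(5\xi_{k+1}/n_*)^\theta\}\le\Xi_k\mu_k,\qquad \nu\bar H(t_k-)\ge\frac{2^k}{\Xi_k},\qquad \nu\bar H(t_{k+1})\le2^k\Xi_k .\tag{5.9}$$
In Lemmas 5.3 and 5.4 we may thus take $\mu=\Xi_k\mu_k$ and $m=2^k/\Xi_k$.

Applying Lemma 5.2 conditionally on subsample 0, we get
$$E\int_{-\infty}^T(\hat f-f)^2\le C(I_1+I_2+I_3),$$
where
$$I_1=E\,I(t_3<T)\int_{t_3}^\infty f^2,\qquad I_2=E\sum_{k\text{ relevant}}\sigma^2(A_k)\log^2\big(2+\nu\bar H(t_{k+1})\big),$$
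$$I_3=\sum_k\mathcal Q_k,\qquad \mathcal Q_k=E\,I(A_k\text{ is relevant})\sum_iQ_i(A_k).$$

By Lemma 5.3 and (2.4),
$$I_1\le CE\,I(t_3<T)\bar F(t_3)^\kappa\le CE(\xi_3/n_*)^{\theta\kappa}\le Cn_*^{-\gamma}.$$

By Lemma 5.3 and (5.9), the $k$-th term of $I_2$ is at most $C\Xi_k^4\mu_k^\kappa k^22^{-k}$. Since $\gamma\le\theta\kappa$, we have $\mu_k^\kappa\le(2^k/n_*)^\gamma$. Since $\gamma<1$, it follows that
$$I_2\le Cn_*^{-\gamma}\sum_kk^22^{-k(1-\gamma)}\le Cn_*^{-\gamma}.$$

For $I_3$ we have two bounds. Let $a>0$, $w_k=(\mu_k/a)^{1/d}$ and $b_k=w_k2^{k(\alpha-1)}$. In Lemma 5.4, the ratios $w/w_k$ and $b/b_k$ lie in $[1,\Xi_k^2]$. Using (5.6) and $\kappa+\alpha+2\eta<4$, we obtain the first bound,
$$\mathcal Q_k\le Ca^{1/d}\mu_k^\kappa2^{-k\alpha}[\Omega_a(w_k)+\Omega_a(b_k)].\tag{5.10}$$
For $a=1$ it reads
$$\mathcal Q_k\le C\mu_k^\kappa2^{-k\alpha}.\tag{5.11}$$

The second bound applies if $p=2$, or if $p>2$ and $L<\infty$. In these cases $\sum_j\langle f,\psi_{ij}\rangle^2\le C2^{-2is}$. For $p>2$ this follows from Hölder's inequality, because at most $C2^i$ coefficients are nonzero. Different zones have disjoint sets of interior indices, and $V_i(A_k)\le\Xi_k^32^i\mu_k^22^{-k}$ for a relevant zone. Hence, for any set $\mathcal K$ of indices $k$,
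$$\sum_{k\in\mathcal K}\mathcal Q_k\le C\sum_i\min\Big\{2^i\sum_{k\in\mathcal K}\mu_k^22^{-k},\ 2^{-2is}\Big\}\le C\Big(\sum_{k\in\mathcal K}\mu_k^22^{-k}\Big)^{\alpha_0}.\tag{5.12}$$

Write $\ell=1+\log n_*$. The following four cases cover all parameter values.

*Case 1: $\theta<\alpha/\kappa$; or $\theta>\alpha/\kappa$, with $p\le2$ or $L=\infty$.* By (5.11),
$$I_3\le C\sum_{2^k\le n_*}n_*^{-\theta\kappa}2^{k(\theta\kappa-\alpha)}+C\sum_{2^k>n_*}2^{-k\alpha}\le Cn_*^{-\min(\alpha,\theta\kappa)} .$$
In this case $\min(\alpha,\theta\kappa)\ge\gamma$.

*Case 2: $p=2$ and $\theta=1/2$; or $p>2$, $L<\infty$ and $\theta\ge1/2$.* The sum $\sum_k\mu_k^22^{-k}$ is at most $C/n_*$ if $\theta>1/2$, and at most $C\ell/n_*$ if $\theta=1/2$. So (5.12) gives $I_3\le C\rho(n_*)$.

*Case 3: $p>2$, $L<\infty$ and $\alpha/\kappa<\theta<1/2$.* Let $m_*=n_*^{\theta/(s+\theta)}$, so that $\mu_k\le m_*^{-s}(2^k/m_*)^\theta$. Use (5.11) for $2^k\le m_*$ and (5.12) for $2^k>m_*$. Both sums are geometric and are dominated by their terms nearest to $m_*$. Since $s\kappa+\alpha=2s$,
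$$I_3\le Cm_*^{-s\kappa-\alpha}+Cm_*^{-(2s+1)\alpha_0}\le Cm_*^{-2s}=Cn_*^{-2s\theta/(s+\theta)}\le Cn_*^{-\gamma}.$$

*Case 4: $p\ne2$ and $\theta=\alpha/\kappa$.* By (5.11), the zones with $2^k>n_*$ contribute at most $Cn_*^{-\alpha}$. There are at most $C\ell$ other zones, and for them $\mu_k^\kappa2^{-k\alpha}=n_*^{-\alpha}$. On this range, $(w_k)$ and $(b_k)$ are geometric sequences with ratios $2^{\theta/d}$ and $2^{\theta/d+\alpha-1}$. Neither ratio is one, because
$$\frac\theta d+\alpha-1=\frac{2d}{2d-1}\Big(\alpha-1+\frac1{2d}\Big),\tag{5.13}$$
and $\alpha=1-1/(2d)$ only when $p=2$.

The matrix with entries $\min\{2^iw_k,(2^iw_k)^{-1}\}^\eta$ therefore has bounded row and column sums, and so it is bounded on $\ell^q$. The same holds with $b_k$ in place of $w_k$. Choose $a=\ell^{-1/q}$. By Hölder's inequality,
$$\sum_{2^k\le n_*}[\Omega_a(w_k)+\Omega_a(b_k)]\le C\ell+Ca^{-1}\ell^{1-1/q}M\le C\ell .$$
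Now (5.10) gives $I_3\le Cn_*^{-\alpha}\ell^{1-1/(dq)}\le C\rho(n_*)$. $\square$

**Proof of Theorem 3.2.** Let $N=\max(n_*,N_0)$, where $N_0$ is a sufficiently large constant. It suffices to prove the bound $c\rho(N)$. We describe one family of hypotheses and then choose its parameters.

*The hypotheses.* Take finitely many masses $\mu_k\le1/4$, any two of which differ by a factor of at least 2. Take widths $w_k>0$ with $\sum_kw_k\le L$, and numbers $D_k$ with
$$1\le D_k\le m_k:=N\mu_k^{1/\theta}.$$
Put $b_k=w_k/D_k$. Starting at 0, place adjacent intervals $J_k=[u_k,u_k+w_k)$ from left to right in order of decreasing mass.

Let $L_0=\min(L,1)$, and fix three functions in $C^\infty(\mathbb R)$:

- a density $f_0$ supported in $[-L_0,0]$;
- a density $\chi$ supported in $[0,1]$, with $\chi\ge1$ on $[1/4,3/4]$;
- a nonzero function $\chi_0$ supported in $(0,1/2)$, with $\int\chi_0=0$ and $|\chi_0|\le1/2$.

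Let $u_{kj}=u_k+w_k/4+jb_k/2$ for $0\le j<\lfloor D_k\rfloor$. For signs $\omega=(\omega_{kj})$, define
$$f_\omega(x)=\Big(1-\sum_k\mu_k\Big)f_0(x)+\sum_k\frac{\mu_k}{w_k}\Big[\chi\Big(\frac{x-u_k}{w_k}\Big)+\sqrt{\frac{D_k}{m_k}}\sum_j\omega_{kj}\chi_0\Big(\frac{x-u_{kj}}{b_k}\Big)\Big].$$
The cells $(u_{kj},u_{kj}+b_k/2)$ are disjoint and lie in the middle half of $J_k$. Thus $f_\omega$ is a density supported in $[-L,L]$, and $f_\omega\ge\mu_k/(2w_k)$ on the cells of $J_k$.

Define $G$ by $\bar G=1$ on $(-\infty,0)$,
$$\bar G=K^{-1/\theta}(2\mu_k)^{1/\theta-1}\quad\text{on }J_k,$$
and $\bar G=0$ after the last interval. This function is nonincreasing and right-continuous. On $J_k$ we have $\bar F_\omega\le2\mu_k$, so $\bar F_\omega^{1-\theta}\le K\bar G^\theta$, which gives (2.4). Elsewhere (2.4) holds because $\bar G=1$ or $\bar F_\omega=0$.

*The testing bound.* Suppose that $\omega$ and $\omega'$ differ only at $(k,j)$. The distribution $G$ is carried by the endpoints of the intervals, where $F_\omega=F_{\omega'}$. The censored parts of the two laws of $(Z_1,\delta_1)$ therefore coincide. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find that it is at most
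$$\int\bar G\,\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le CK^{-1/\theta}\mu_k^{1/\theta-1}\frac{\mu_k}{w_k}\frac{D_k}{m_k}b_k=\frac{CK^{-1/\theta}}N\le\frac Cn .$$

We use Assouad's lemma in the following form [25, Theorem 2.12]. If the laws at neighbouring vertices of a hypercube have divergence at most $C$, then every estimator of the vertex has maximal expected Hamming loss at least $e^{-C}/4$ times the dimension. Given $\tilde f$, choose on each cell the sign which fits $\tilde f$ best in $L^2$. A wrong sign on a cell of $J_k$ implies a squared error of at least $c(\mu_k/w_k)^2(D_k/m_k)b_k$ on that cell. Since $\lfloor D_k\rfloor\ge D_k/2$,
$$\inf_{\tilde f}\max_\omega E\|\tilde f-f_\omega\|_2^2\ge c\sum_k\frac{\mu_k^2}{m_kb_k}.\tag{5.14}$$

*The Besov norm.* Say that a function $g$ has *scale* $b$ and *size* $P$ if $\|g\|_p\le CPb^s$ and $\|g^{(r)}\|_p\le CPb^{s-r}$. Then
$$2^{ls}\sup_{|y|\le2^{-l}}\|\Delta_y^rg\|_p\le CP\min\{(2^lb)^s,(2^lb)^{s-r}\}.$$
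Consider a sum of such functions, with scales at most 1 and sizes $P_k$. By (2.3), its norm is at most

- $C\sum_kP_k$ in all cases;
- $C\|(P_k)\|_q$ if the scales form a geometric sequence with a fixed ratio different from one, by the row and column sum argument of Case 4;
- $C\|(P_k)\|_p$ if the scales are equal and the supports are disjoint.

In $f_\omega$, the $k$-th bump (the term with $\chi$) has scale $w_k$, and the $k$-th oscillating part has scale $b_k$. Their respective sizes are
$$B_k=\mu_kw_k^{-d},\qquad P_k=B_kD_k^{s+1/2}m_k^{-1/2}.$$
In each choice below, these bounds show that $\|f_\omega\|_{B^s_{p,q}}$ is at most a constant. We let $M^*$ be the largest of these constants.

*Choices with one interval.* We drop the index $k$.

(a) Take $\mu=1/4$, $w=L_0$ and $D=m^{1/(2s+1)}$. Then $P=B\le C$, and (5.14) gives $cN^{-\alpha_0}$.

(b) Take $\mu=N^{-s\theta/(s+\theta)}$, $w=L_0$ and $D=m=N^{\theta/(s+\theta)}$. Then $B\le P=L_0^{-d}$, and (5.14) gives $cN^{-2s\theta/(s+\theta)}$.

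(c) Take $\mu=N^{-\theta}$, $w=\mu^{1/d}$ and $D=m=1$. Then $P=B=1$, and (5.14) gives $cN^{-\theta\kappa}$.

(d) If $L=\infty$, take $\mu=1/4$, $D=m$ and $w=m^{s/d}$. Then $b\le1$ and $P=1/4$. Here $w\ge1$, and (2.3) shows directly that the bump has norm at most $C\mu w^{1/p-1}\le C$. Inequality (5.14) gives $cN^{-s/d}$.

These four choices prove the theorem whenever $\zeta=0$.

*Choices with many intervals.* Put $\ell=\log N$, and let $\epsilon>0$ be a sufficiently small constant.

(e) Let $p\ne2$ and $\theta=\alpha/\kappa$, so that $\gamma=\alpha$. For integers $0\le k\le\epsilon\ell$, take $\mu_k=2^kN^{-\theta}$. Then $m_k=2^{k/\theta}$. With $a=\ell^{-1/q}$, choose
$$w_k=(\mu_k/a)^{1/d},\quad D_k=m_k^{1/(2s+1)}\qquad\text{if }p<2,$$
$$w_k=(\mu_km_k^s/a)^{1/d},\quad D_k=m_k\qquad\text{if }p>2 .$$
For small $\epsilon$, both $\max_k\mu_k$ and $\sum_kw_k$ tend to zero as $N\to\infty$. In both cases $B_k\le P_k=a$ and $b_k=(\mu_k/a)^{1/d}m_k^{\alpha-1}$. The sequences $(w_k)$ and $(b_k)$ are geometric with fixed ratios different from one; for $(b_k)$ this is (5.13). The bumps and the oscillating parts therefore have total norm at most $Ca\ell^{1/q}=C$. Each term in (5.14) equals $a^{1/d}\mu_k^\kappa m_k^{-\alpha}=a^{1/d}N^{-\alpha}$. The resulting bound is $cN^{-\alpha}\ell^{1-1/(dq)}$.

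(f) Let $\theta=1/2$, with $p=2$, or with $p>2$ and $L<\infty$. Then $\gamma=\alpha_0$. For integers $\epsilon\ell\le k\le2\epsilon\ell$, take
$$\mu_k=2^{-k},\qquad w_k=L_0/\ell,\qquad b_k=b=(\ell/N)^{1/(2s+1)}.$$
Here $m_k=N\mu_k^2\ge N^{1-3\epsilon}$. So $1\le D_k\le m_k$ and $\sum_kw_k\le L_0$ for small $\epsilon$ and large $N$. We have $\sum_kB_k\le C2^{-\epsilon\ell}\ell^d\le C$. The oscillating parts have a common scale and disjoint supports, and
$$P_k=w_k^{1/p-1/2}\ell^{-1/2}\le C\ell^{-1/p}.$$
The norm is again bounded. Inequality (5.14) gives $c\ell/(Nb)=c(\ell/N)^{\alpha_0}$. $\square$

**Remark 5.1.** The censoring distribution in this proof depends on $n$. For $L=\infty$ and $\theta<1$, the bound $cn_*^{-\theta\kappa}$ also holds for the fixed standard exponential distribution $G$. In choice (c), move the interval to $[u,u+w)$, where $e^{-u-w}=K^{-1/\theta}\mu^{1/\theta-1}$. Then (2.4) still holds. An observation with $Y\le u$ carries no information about the sign, so the divergence of one observation is at most $Ce^{-u}\mu\le C/n$.

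## Appendix

The martingale representation of Kaplan–Meier integrals used below is classical; see Gill [15] and Akritas [2]. Identity (A.3) is due to Efron and Johnstone [14]. We combine these with a supermartingale which controls small risk sets, including the event that the risk set becomes empty.

**Proof of Lemma 5.1.** We begin with two reductions. Let $\tau_F$ be the right end of the support of $F$. Replace $\varphi$ by $\varphi I_{(-\infty,v']}$ and let $v'\uparrow v\wedge\tau_F$. By dominated convergence, it suffices to treat a function vanishing on $(v,\infty)$, where $\bar H(v)>0$, and to prove the bound with $\bar G(v)$ in place of $\bar G(v-)$.

Next, replace $Y_m$ by $Y_m+\epsilon U_m$, with independent uniform variables $U_m$. This makes $G$ continuous on $\mathbb R$ and does not decrease $\bar G(v)$. The estimator $\hat F$ depends on the censoring times only through the signs of the differences $X_m-Y_l$, which are almost surely nonzero. So $\hat F$ is almost surely unchanged for all sufficiently small $\epsilon$. By dominated convergence again, we may assume that $G$ is continuous.

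Let $N_1$ and $N_0$ be the counting processes of the uncensored and the censored observations. Let $\Lambda_F=-\log\bar F$ and $\Lambda_G=-\log\bar G$, which are bounded on $(-\infty,v]$. On this interval,
$$\mathcal M_1=N_1-\int R\,d\Lambda_F,\qquad \mathcal M_0=N_0-\int R\,d\Lambda_G$$
are square integrable martingales, and $d\langle\mathcal M_1\rangle=R\,d\Lambda_F$ [3, Chapters II and III]. Put $\tau=v\wedge\max_mZ_m$, so that $R\ge1$ on $(-\infty,\tau]$.

Consider the bounded process
$$W(t)=\frac{\hat S(t)^2}{R(t+)+1}\cdot\frac{\bar G(t)}{\bar F(t)},\qquad W(-\infty)=\frac1{\nu+1}.$$
Between jumps, $dW=W(d\Lambda_F-d\Lambda_G)$. At a censored observation, $W$ is multiplied by $1+1/R$. At an uncensored observation, it is multiplied by $(1-1/R)^2(1+1/R)\le1-1/R$. Hence, up to time $\tau$,
$$dW(t)\le\frac{W(t-)}{R(t)}\,\big(d\mathcal M_0(t)-d\mathcal M_1(t)\big).$$
It follows that
$$EW(t\wedge\tau)\le\frac1{\nu+1},\qquad t\le v.\tag{A.1}$$
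Almost surely there is no jump at a fixed $t$, and $1/R\le2/(R+1)$ when $R\ge1$. Therefore
$$E\,\frac{\hat S(t-)^2I(R(t)>0)}{R(t)}\le\frac{2\bar F(t)}{(\nu+1)\bar G(v)},\qquad t\le v.\tag{A.2}$$

Let $\bar\varphi(t)=\int_t^\infty\varphi\,dF/\bar F(t)$ for $t\le v$. Then $\bar\varphi(-\infty)=\int\varphi\,dF$, $\bar\varphi(v)=0$ and $d\bar\varphi=(\bar\varphi-\varphi)d\Lambda_F$. Integrating $d(\bar F\bar\varphi^2)=[(\varphi-\bar\varphi)^2-\varphi^2]\,dF$, we get
$$\int_{-\infty}^v(\varphi-\bar\varphi)^2dF=\int\varphi^2dF-\Big(\int\varphi\,dF\Big)^2.\tag{A.3}$$

Up to time $\tau$, the process $\int_{(-\infty,t]}\varphi\,d\hat F+\hat S(t)\bar\varphi(t)$ has differential $\hat S(t-)(\varphi-\bar\varphi)R^{-1}d\mathcal M_1$. Thus
$$\int\varphi\,d\hat F-\int\varphi\,dF=\int_{(-\infty,\tau]}\frac{\hat S(t-)}{R(t)}\big(\varphi(t)-\bar\varphi(t)\big)\,d\mathcal M_1(t)-\hat S(\tau)\bar\varphi(\tau)=:T_1-T_2 .$$
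Put $\Gamma=\int\varphi^2dF/[(\nu+1)\bar G(v)]$. By the martingale isometry, (A.2) and (A.3), we have $ET_1^2\le2\Gamma$.

If $\tau=v$, then $T_2=0$. If $\tau<v$, then $R(\tau+)=0$, and the Cauchy–Schwarz inequality gives
$$T_2^2\le\frac{\hat S(\tau)^2}{\bar F(\tau)}\int\varphi^2dF\le\frac{W(\tau)}{\bar G(v)}\int\varphi^2dF .$$
So $ET_2^2\le\Gamma$ by (A.1). Since $(\sqrt2+1)^2<6$, the lemma follows from Minkowski's inequality. $\square$

## References

[1] N. Akakpo, C. Durot, Histogram selection for possibly censored data, Math. Methods Statist. 19 (2010) 189–218.

[2] M.G. Akritas, The central limit theorem under censoring, Bernoulli 6 (2000) 1109–1120.

[3] P.K. Andersen, Ø. Borgan, R.D. Gill, N. Keiding, Statistical Models Based on Counting Processes, Springer, New York, 1993.

[4] A. Antoniadis, G. Grégoire, G. Nason, Density and hazard rate estimation for right-censored data by using wavelet methods, J. Roy. Statist. Soc. B 61 (1999) 63–84.

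[5] A. Antoniadis, M. Pensky, T. Sapatinas, Nonparametric regression estimation based on spatially inhomogeneous data: Minimax global convergence rates and adaptivity, ESAIM Probab. Stat. 18 (2014) 1–41.

[6] L. Birgé, P. Massart, From model selection to adaptive estimation, in: Festschrift for Lucien Le Cam, Springer, New York, 1997, pp. 55–87.

[7] L. Birgé, P. Massart, An adaptive compression algorithm in Besov spaces, Constr. Approx. 16 (2000) 1–36.

[8] E. Brunel, F. Comte, Penalized contrast estimation of density and hazard rate with censored data, Sankhyā 67 (2005) 441–475.

[9] T. Cai, Adaptive wavelet estimation: A block thresholding and oracle inequality approach, Ann. Statist. 27 (1999) 898–924.

[10] K. Chen, S.-H. Lo, On the rate of uniform convergence of the product-limit estimator: Strong and weak laws, Ann. Statist. 25 (1997) 1050–1087.

[11] C. Chesneau, G. Lecué, Adapting to unknown smoothness by aggregation of thresholded wavelet estimators, Statist. Sinica 19 (2009) 1407–1417.

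[12] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian, D. Picard, Density estimation by wavelet thresholding, Ann. Statist. 24 (1996) 508–539.

[13] S. Efromovich, Density estimation under random censorship and order restrictions: From asymptotic to small samples, J. Am. Statist. Assoc. 96 (2001) 667–684.

[14] B. Efron, I.M. Johnstone, Fisher's information in terms of the hazard rate, Ann. Statist. 18 (1990) 38–62.

[15] R.D. Gill, Large sample behaviour of the product-limit estimator on the whole line, Ann. Statist. 11 (1983) 49–58.

[16] P. Hall, G. Kerkyacharian, D. Picard, Block threshold rules for curve estimation using kernel and wavelet methods, Ann. Statist. 26 (1998) 922–942.

[17] W. Härdle, G. Kerkyacharian, D. Picard, A. Tsybakov, Wavelets, Approximation and Statistical Applications, Lecture Notes in Statistics, vol. 129, Springer, New York, 1998.

[18] A. Juditsky, S. Lambert-Lacroix, On minimax density estimation on $\mathbb R$, Bernoulli 10 (2004) 187–220.

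[19] J.A. Koziol, S.B. Green, A Cramér–von Mises statistic for randomly censored data, Biometrika 63 (1976) 465–474.

[20] L. Li, On the minimax optimality of wavelet estimators with censored data, J. Statist. Plann. Inference 137 (2007) 1138–1150.

[21] L. Li, On the block thresholding wavelet estimators with censored data, J. Multivariate Anal. 99 (2008) 1518–1543.

[22] P. Reynaud-Bouret, V. Rivoirard, C. Tuleau-Malot, Adaptive density estimation: A curse of support?, J. Statist. Plann. Inference 141 (2011) 115–139.

[23] P. Rigollet, A.B. Tsybakov, Linear and convex aggregation of density estimators, Math. Methods Statist. 16 (2007) 260–280.

[24] W. Stute, The central limit theorem under random censorship, Ann. Statist. 23 (1995) 422–439.

[25] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
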